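# Minimum Training Length for Channel Estimation in Arbitrarily Large Cloud RAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dense cloud radio access network (CRAN), the error of the oracle channel estimator stays bounded as the number of remote radio heads (RRHs) grows. An actual user must first find out which RRHs it hears, and random training sequences of fixed length eventually fail at this task. This paper asks whether a fixed length suffices when the sequences may depend on the RRH positions, while the user position is unknown. In interference-limited conditions with path loss exponent $\alpha>2$, a single-antenna user can identify its strongest RRH up to a bounded list if and only if the length exceeds $\alpha/(\alpha-2)$. The sequences are built from a space-filling curve, and the converse covers all designs and receivers. The exact threshold is also found for any number of receive antennas. For $\alpha<6$, the optimal mean squared error is determined up to a constant factor, including noise. Finally, for long sequences, a prefix of constant length allows an actual estimator to outperform the least squares oracle in an arbitrarily large network.

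## I. Introduction

Cooperative transmission in a CRAN requires each user equipment (UE) to learn its channels from the surrounding RRHs. With $N\gg1$ RRHs, the training length $N_p$ has to be far smaller than $N$. Stefanatos and Wunder [1] analyzed this regime for Gaussian training sequences and an *oracle* least squares estimator, which is told the indices of the strongest RRHs. They obtained a total mean squared error (MSE) of order $N_p^{1-\alpha/2}$, with no dependence on $N$.

Known ways of dispensing with the oracle bring this dependence back. Compressive sensing (CS) has been applied to CRAN [2], but robust recovery of $s$ entries of an unstructured vector needs order $s\log(N/s)$ measurements [3]. Model-based CS [4] pays the logarithm of the number of admissible supports, which is still of order $\log N$ for one cluster at an unknown location. The geometric scheme of [5] uses $O(s\log N/\log s)$ measurements. In [6], a dominant entry is located from ratios of $O(\log\log N)$ measurements, but these are adaptive and cannot be shared by all UEs. Locally orthogonal training [7] assumes that the UE positions are known.

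This paper investigates *whether the training length has to grow with the network at all*. The RRHs may encode their own positions in their sequences, but nobody knows where the UE is. Interference is stronger from closer RRHs, so nearby RRHs should use nearly *parallel* sequences, whose superposition points in a direction that reveals the location. On the other hand, all $N$ directions must fit in a space of fixed dimension. The balance between these requirements gives a sharp threshold (Prop. 4) and the order of the optimal MSE (Prop. 5). The same principle shows that the performance computed in [1] is attainable without an oracle for every $\alpha>2$ (Prop. 6).

The construction combines a ratio estimate, as in [6], with Peano curves [8] and Assouad's embedding [9]. Fractal signal sets are also familiar from analog coding [10]. The dimension count in the converse is that of noncoherent communication [11], applied here at all spatial scales simultaneously.

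*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\delta\triangleq2/\alpha$. Positive constants $c,C$ may change between lines and depend on $\alpha$, $N_p$ and the number of antennas, but not on $N$ or the noise level. The symbol $\asymp$ means equality up to such constants. A random variable is *tight* if it is bounded in probability as $N\to\infty$.

## II. System Model and Performance Metrics

The set $\Phi$ of RRH positions consists of $N$ independent uniform points of $\mathcal A=[0,\sqrt N]^2$, so the density is one. A UE with $M$ antennas has an independent uniform position $u\in\mathcal A$. The case treated in [1] is $M=1$. The channel from $x\in\Phi$ is
$$\mathbf h_x=\mathbf c_x r_x^{-\alpha/2},\qquad r_x\triangleq\|x-u\|,$$
with independent Rayleigh fading vectors $\mathbf c_x\sim\mathcal{CN}(0,\mathbf I_M)$. RRH $x$ sends $\mathbf p_x\in\mathbb C^{N_p}$ with $\|\mathbf p_x\|^2\le N_p$, and the UE receives
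$$\mathbf Y=\sum_{x\in\Phi}\mathbf p_x\mathbf h_x^T+\mathbf W .$$
The noise entries are i.i.d. $\mathcal{CN}(0,\sigma_w^2)$ with $\sigma_w^2\le1$. Given the positions and the pilot matrix $\mathbf P=(\mathbf p_x)$, the columns of $\mathbf Y$ are i.i.d. centered Gaussian with covariance
$$\boldsymbol\Sigma_u=\sum_{x\in\Phi}r_x^{-\alpha}\mathbf p_x\mathbf p_x^H+\sigma_w^2\mathbf I. \tag{1}$$

A *training design* chooses $\mathbf P$ as any, possibly random, function of $\Phi$. The UE knows $\Phi$ and $\mathbf P$, but not $u$ or the fading. In the single-antenna designs below, $\mathbf P$ determines $\Phi$, so no information beyond the pilot matrix is needed.

Two metrics are considered, each optimized over all designs and receivers:

- $\mathsf P_\ell^*$ is the probability that a list of $\ell$ RRHs, produced by the UE, contains the RRH with the largest $\|\mathbf h_x\|$.
- For $M=1$, $\mathsf{MSE}^*_{\rm tot}$ is the error $\mathbb E\|\hat{\mathbf h}-\mathbf h\|^2$ for the whole vector $\mathbf h=(h_x)_{x\in\Phi}$.

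Let $x_j$ be the $j$-th nearest RRH to $u$, at distance $r_j$. For fixed $j$, the positive moments of $r_j$ are bounded uniformly in $N\ge j$ and $u$. The union bound and Campbell's formula give, for $f\ge0$,
$$\mathbb P(r_j\le\varrho)\le(\pi\varrho^2)^j,\qquad \mathbb E\sum_{x\in\Phi}f(r_x)\le2\pi\int_0^{\sqrt{2N}}f(r)\,r\,dr. \tag{2}$$

## III. Performance Limits Without the Oracle

The results are expressed through
$$M^*\triangleq\min\{M,\lfloor N_p/2\rfloor\},\qquad D\triangleq M^*(N_p-M^*).$$
For $M=1$ and $N_p\ge2$, one has $D=N_p-1$, and a further relevant quantity is
$$G\triangleq\sum_{k=1}^{N}k^{\frac1{N_p-1}-\frac\alpha2}+\sigma_w^2N^{\frac1{N_p-1}}. \tag{3}$$

The design starts from a labeling of the plane that separates positions but varies slowly over long distances.

**Lemma 1.** *For every integer $D\ge1$ there is a map $F:[0,\infty)^2\to\mathbb C^D$ with $F(0)=0$ such that, with $d=\|x-x'\|$,*
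$$\tfrac12\min\{1,d\}\le\|F(x)-F(x')\|\le C\min\{d,d^{1/D}\}. \tag{4}$$

*Proof.* Let $H:[0,\infty)\to\mathbb R^D$ be the polygonal Peano path [8], run at unit speed. It starts at the origin and follows lattice edges without revisiting a vertex. Each aligned block of $3^{Dj}$ consecutive vertices fills a cube with $3^j$ points per side. An interval of length at most $3^{Dj}$ meets at most three consecutive blocks, so $H$ satisfies the upper bound.

Consecutive edges meet at an angle of at least $90^\circ$, and other pairs of edges are at distance at least one. Hence $\|H(t)-H(t')\|\ge\min\{1,|t-t'|/\sqrt2\}$. Take $F(t,t')=H(t)+\mathrm iH(t')$. ∎

**Design.** *View $F(x)$ as an $(N_p-M^*)\times M^*$ matrix, and let the $\mathbf q_x$ be independent, uniformly chosen standard basis vectors of $\mathbb C^{M^*}$. Set*
$$\mathbf p_x=\begin{bmatrix}\mathbf q_x\\ \mu F(x)\mathbf q_x\end{bmatrix}, \tag{5}$$
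*where $\mu=cN^{-1/(2D)}$ ensures $\mu\|F\|\le1$ on $\mathcal A$.*

The UE uses $M^*$ antennas. Denote the upper block of its observation by $\mathbf Y_0$ and the lower block by $\mu\mathbf Y_1$. Without noise,
$$\mathbf Y_1-F(u)\mathbf Y_0=\sum_{x\in\Phi}\big(F(x)-F(u)\big)\mathbf q_x\mathbf h_x^T. \tag{6}$$
By (4), the right side is interference with the reduced path loss exponent $\alpha-2/D$. When this exceeds two, $\mathbf Y_1\mathbf Y_0^{-1}$ estimates $F(u)$ with an error that does not grow with $N$.

The next two lemmas show that no design can do better.

**Lemma 2.** *Under hypothesis $i=1,\dots,k$, let $\mathbf Y\in\mathbb C^{N_p\times M}$ have i.i.d. $\mathcal{CN}(0,\boldsymbol\Sigma_i)$ columns, with $\boldsymbol\Sigma_i\succ0$. Suppose that some rule is correct with probability at least $\epsilon$ under each hypothesis. Then*
$$k\le C_\epsilon T^D\log(2T),\qquad T\triangleq\frac1{k^2}\sum_{i,i'}\operatorname{tr}(\boldsymbol\Sigma_i^{-1}\boldsymbol\Sigma_{i'})\ge1.$$
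*The logarithm can be omitted if $M=1$ and $N_p\ge2$.*

*Proof.* The terms $(i,i')$ and $(i',i)$ add up to at least $2N_p$, so $T\ge1$. After a change of basis, the average of the $\boldsymbol\Sigma_i^{-1}$ is $\mathbf I/(4N_p)$. By Markov's inequality, at least $k/2$ indices then satisfy both $\boldsymbol\Sigma_i\succeq\mathbf I$ and $\operatorname{tr}\boldsymbol\Sigma_i\le16N_pT$. For each of them, with probability at least $\epsilon/2$, the rule is correct and $\|\mathbf Y\|^2\le t\triangleq32MN_pT/\epsilon$.

Let $\nu_1\ge\dots\ge\nu_q$, $q=\min\{M,N_p\}$, be the squared singular values of $\mathbf Y$. Let $\lambda_1\ge\lambda_2\ge\dots\ge1$ be the eigenvalues of such a $\boldsymbol\Sigma_i$. Since $\operatorname{tr}(\boldsymbol\Sigma_i^{-1}\mathbf Y\mathbf Y^H)\ge\sum_l\nu_l/\lambda_l$, the density of $\mathbf Y$ is at most
$$\prod_{l\le q}\lambda_l^{-M}e^{-\nu_l/\lambda_l}\le C\prod_{l\le q}\max\{1,\nu_l\}^{-M}.$$
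Lebesgue measure induces on $(\nu_l)$ the Wishart Jacobian
$$C\prod_l\nu_l^{|N_p-M|}\prod_{l<l'}(\nu_l-\nu_{l'})^2\le C\prod_l\nu_l^{N_p+M-2l}.$$
Summing over the disjoint decision regions gives
$$\frac{k\epsilon}4\le C\prod_{l\le q}\Big(1+\int_1^t\nu^{N_p-2l}d\nu\Big).$$
The factors with $l\le M^*$ are $O(t^{N_p+1-2l})$, and these exponents sum to $D$. A factor with $2l=N_p+1$, if present, is logarithmic. The others are bounded. ∎

Partition $\mathcal A$ into $4^J$ equal square *cells*, where $4^J\le N<4^{J+1}$.

**Lemma 3.** *Fix $\Phi$, $\mathbf P$, $r\in(0,1]$, and a rule that guesses the cell of the UE from $\mathbf Y$. Suppose that at least $\epsilon4^J$ cells contain a position $u_i$, at distance at least $r$ from $\Phi$, at which the rule is correct with probability at least $\epsilon$.*

1. *If $D(\alpha-2)\le2$, then $N$ is bounded in terms of $\epsilon,r,\alpha,N_p,M$.*
2. *If $M=1$ and $N_p\ge2$, then $G\le C_\epsilon r^{-\alpha}$.*

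*Proof.* Write $\boldsymbol\Sigma_i=\boldsymbol\Sigma_{u_i}$. If these matrices are singular, add independent Gaussian noise on the orthogonal complement of the span of the pilots. The rule can ignore it.

Put $K(v)=(1+\|v\|)^{-\alpha}$. There is at most one $u_i$ per cell, so $\sum_iK(v-u_i)\le C$ for every $v$. Moreover,
$$\sum_{i'}K(u_i-u_{i'})K(u_{i'}-x)\le CK(u_i-x),$$
because one of the two distances in each term is at least $\|u_i-x\|/2$. For $x\in\Phi$,
$$K(x-u_i)\le\|x-u_i\|^{-\alpha}\le(2/r)^\alpha K(x-u_i).$$
Thus (1) yields $\sum_{i'}K(u_i-u_{i'})\boldsymbol\Sigma_{i'}\preceq Cr^{-\alpha}\boldsymbol\Sigma_i$, and so
$$\sum_{i,i'}K(u_i-u_{i'})\operatorname{tr}(\boldsymbol\Sigma_i^{-1}\boldsymbol\Sigma_{i'})\le C4^Jr^{-\alpha}. \tag{7}$$

For $0\le j\le J$, group the cells into dyadic squares of $4^j$ cells. Then $K(u_i-u_{i'})\ge c\sum_j2^{-j\alpha}$, where the sum runs over the levels at which the two points share a square. At level $j$, at least $\epsilon4^{J-j}/2$ squares contain at least $\epsilon4^j/2$ of the points. Let $T_j$ be the least value of $T$ among these squares. Then (7) implies
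$$\sum_{j=0}^J4^{j(1-\alpha/2)}T_j\le C_\epsilon r^{-\alpha}. \tag{8}$$

If $1\le D\le2/(\alpha-2)$, Lemma 2 gives $T_j\ge c_\epsilon(4^j/(j+1))^{1/D}$, so the $j$-th term is at least $c_\epsilon/(j+1)$. If $D=0$, then $T_j$ grows exponentially in $4^j$. In both cases $J$ is bounded, which proves the first claim.

For the second claim, $T_j\ge c_\epsilon4^{j/D}$, so (8) bounds the sum in (3). If $\sigma_w>0$, use $\boldsymbol\Sigma_i^{-1}\preceq\sigma_w^{-2}\mathbf I$, and note that the power constraint gives $\sum_i\operatorname{tr}\boldsymbol\Sigma_i\le CNr^{-\alpha}$. Hence $c_\epsilon N^{1/D}\le T_J\le C_\epsilon r^{-\alpha}/\sigma_w^2$, which bounds the noise term. ∎

The design (5) and Lemma 3 meet at the same threshold.

**Proposition 4.** *Let $\alpha>2$ and $\sigma_w=0$. If*
$$M^*(N_p-M^*)>\frac2{\alpha-2}, \tag{9}$$
*then $\lim_{\ell\to\infty}\liminf_{N\to\infty}\mathsf P^*_\ell=1$, and this is attained by (5). Otherwise, $\lim_{N\to\infty}\mathsf P_\ell^*=0$ for every $\ell$. For $M=1$, condition (9) reads $N_p>\alpha/(\alpha-2)$.*

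*Proof.* See Appendix A. ∎

*Remark:* With Gaussian sequences of any fixed length, the success probability tends to zero for all $\alpha$, $M$ and $\ell$. This is also shown in Appendix A.

For the MSE, the behavior can be described on both sides of the threshold.

**Proposition 5.** *Let $M=1$, $2<\alpha<6$ and $N_p\ge2$. Uniformly in $N\ge2N_p$ and $\sigma_w^2\le1$,*
$$\mathsf{MSE}^*_{\rm tot}\asymp\left(\sum_{k=1}^{N}k^{\frac1{N_p-1}-\frac\alpha2}+\sigma_w^2N^{\frac1{N_p-1}}\right)^{1-2/\alpha}. \tag{10}$$
*The design (5) attains this order. The lower bound holds for all $\alpha>2$.*

*Proof.* See Appendix B. ∎

Several observations follow from (10).

- Without noise, the MSE can be kept bounded as the network grows if and only if $N_p>\alpha/(\alpha-2)$. It grows as $(\log N)^{1-2/\alpha}$ at equality, and as a power of $N$ below it.
- The design (5) does not depend on $\alpha$ or $\sigma_w$. One set of sequences is order optimal under all these operational conditions.
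- Above the threshold, the MSE is bounded exactly when $\sigma_w^2=O(N^{-1/(N_p-1)})$. A fixed length therefore requires a signal-to-noise ratio that grows as this root of the network size.
- The formula cannot hold in general for $\alpha\ge6$. With $N_p=2$, the MSE is then infinite even for known $u$, because the path loss is singular at zero and $\mathbb E\,r_3^{-\alpha}=\infty$.

It remains to make the error small. In an infinite noiseless network, the optimized oracle of [1, Prop. 4] has, for large $N_p$, the total error
$$\mathsf{MSE}_{\rm oracle}\sim N_p\left(\frac{\alpha\pi\,\Gamma(1+2/\alpha)}{(\alpha-2)N_p}\right)^{\alpha/2}.$$

**Proposition 6.** *Let $M=1$, $\alpha>2$ and $\sigma_w=0$. There is a position-dependent prefix, whose length depends only on $\alpha$, with the following property. If the remaining symbols are i.i.d. complex Gaussian, an estimator without oracle achieves*
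$$\mathbb E\|\hat{\mathbf h}-\mathbf h\|^2\le\left(\Gamma(2-2/\alpha)^{\alpha/2}+o(1)\right)\mathsf{MSE}_{\rm oracle} \tag{11}$$
*as $N_p\to\infty$, uniformly in $N$ and in the UE position.*

*Proof.* See Appendix C. ∎

The factor $\Gamma(2-2/\alpha)^{\alpha/2}$ is less than one. The prefix tells the UE approximately where it is, so it can weight all channels by their path losses, whereas the oracle sets the weak ones to zero. The resulting constant is the one known from optimum combining in Poisson interference [12], [13]. What is new is that it is reached from an unknown position, at a cost independent of the network size.

## IV. Numerical Results

All values in this section are evaluations of the formulas above.

*1) Minimum training length:* The table lists the least $N_p$ satisfying (9).

| $\alpha$ | 2.2 | 2.5 | 3 | 3.5 | 4 | $>4$ |
|---|---|---|---|---|---|---|
| $M=1$ | 12 | 6 | 4 | 3 | 3 | 2 |
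| $M=2$ | 8 | 5 | 4 | 3 | 3 | 2 |
| $M=4$ | 7 | 5 | 4 | 3 | 3 | 2 |

As $\alpha\to2$, the length grows as $2/(\alpha-2)$ with one antenna, and as $\sqrt{8/(\alpha-2)}$ when $M\ge N_p/2$.

*2) Growth of the error:* For $\alpha=3$ and no noise, the optimal MSE has order $N^{1/6}$, $(\log N)^{1/3}$ and $1$ with two, three and four symbols, respectively. For $\alpha=4$, it has order $\sqrt{\log N}$ with two symbols and is bounded with three.

*3) Comparison with the oracle:* The factor in (11) is $0.84$, $0.79$ and $0.75$ for $\alpha=3$, $4$ and $5$.

## V. Conclusion

This paper determined the training length needed to identify the serving RRHs of an arbitrarily large, interference-limited CRAN from an unknown position. The length is finite for every $\alpha>2$ and diverges at an explicit rate as $\alpha\to2$, which quantifies the difficulty with small path loss exponents noted in [1]. The constants in (10) and the prefix length in Prop. 6 were not optimized. As in [1], synchronous transmission was assumed.

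## Appendix A: Proof of Proposition 4

By (2), the mean power received from beyond distance $\varrho$ is $O(\varrho^{2-\alpha})$, while $1/\|\mathbf h_{x_1}\|$ is tight. Hence the distance from $u$ to the strongest RRH is tight.

*1) Achievability:* Given the positions, the mean squared norm of (6) is at most $C\sum_xr_x^{2/D-\alpha}$. This is tight by (2) and (9). Given also the $\mathbf q_x$, the rows of $\mathbf Y_0$ are independent $\mathcal{CN}(0,v_i\mathbf I)$. Here $v_i$ is at least the path gain of the nearest RRH that chose the $i$-th basis vector. So $\mathbf Y_0^{-1}$ is tight, and therefore so is $\hat F-F(u)$, where $\hat F=\mathbf Y_1\mathbf Y_0^{-1}$.

The UE lists the $\ell$ RRHs whose labels $F(x)$ are closest to $\hat F$. The strongest RRH, and every RRH ranked before it, has a label within a tight distance of $F(u)$. By (4), the preimage of a ball of radius $t\ge1$ has area $O(t^{2D})$, so it contains $O(t^{2D})$ RRHs on average. The rank of the strongest RRH is thus tight, as claimed.

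*2) Converse:* Suppose that, for some $\ell$, the success probability stays bounded away from zero along a sequence $N\to\infty$. With probability bounded below, the list then contains an RRH within a fixed distance of $u$. There are finitely many list positions and cell offsets. For one such pair, shifting the cell of that list entry by that offset gives the cell of $u$ with probability at least some constant $3\epsilon$.

Choose $r$ with $\pi r^2\le\epsilon$. With probability at least $2\epsilon$, this rule is correct and $r_1\ge r$. Fix $\Phi$, $\mathbf P$ and any receiver randomness for which this remains true. At least a fraction $\epsilon$ of the cells then satisfy the hypothesis of Lemma 3. If (9) fails, $N$ is bounded, a contradiction.

For Gaussian sequences, $\operatorname{tr}\boldsymbol\Sigma_u$ is tight. So is $\operatorname{tr}\boldsymbol\Sigma_u^{-1}$, as seen by keeping only the $N_p$ nearest RRHs in (1). The positions $u_i$ can then be chosen with both traces bounded. Thus $T$ is bounded, and Lemma 2 gives a contradiction whether or not (9) holds.

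## Appendix B: Proof of Proposition 5

*1) Lower bound:* If $u$ is revealed, $\mathbf h$ is Gaussian with variances $r_j^{-\alpha}$, and $N_p$ linear observations leave an error of at least $\sum_{j>N_p}r_j^{-\alpha}$. Hence the MSE is at least $c$, and it suffices to treat large $G$.

Let $r\le r_0$, where $r_0\le1/10$ is a small constant. Let $\mathcal U$ be the set of UE positions with $r\le r_1\le2r$ and $r_2\ge1/2$. The RRHs nearest to such positions are $0.3$-separated, so $\mathcal U$ has area at most $Cr^2$ in each cell. Let $\mathcal E$ be the event that $u\in\mathcal U$, that $x_1$ lies in the cell of $u$, and that
$$|h_{x_1}|^2\ge16r^{-\alpha},\qquad\sum_{j\ge2}|h_{x_j}|^2\le r^{-\alpha}.$$
The geometric conditions have probability at least $cr^2$. Given them, the last sum has bounded mean, and the first inequality has probability at least $c$ for every configuration. Thus $\mathbb P(\mathcal E)\ge c_0r^2$.

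On $\mathcal E$, the squared error is at least $r^{-\alpha}$ unless the largest entry of $\hat{\mathbf h}$ is at $x_1$. Suppose that the MSE is below $c_0r^{2-\alpha}/2$. Then, with probability at least $c_0r^2/2$, $u\in\mathcal U$ and the largest entry of $\hat{\mathbf h}$ indicates the cell of $u$. Fix $\Phi$ and $\mathbf P$ for which this holds. By the area bound, Lemma 3 applies with an $\epsilon$ independent of $r$, and gives $G\le C_1r^{-\alpha}$.

For large $G$, the choice $r^{-\alpha}=G/(2C_1)$ is admissible and violates this inequality. For that $r$, the MSE is therefore at least $c_0r^{2-\alpha}/2\ge cG^{1-\delta}$.

*2) Upper bound for $\alpha<4$:* Under (5), the UE observes
$$y_0=\sum_xh_x+w_0,\qquad\mathbf y_1=\sum_xh_xF(x)+\mathbf w_1/\mu .$$
Let $\hat x\in\Phi$ minimize $\|\mathbf y_1-y_0F(x)\|$. The *single-RRH estimator* assigns $y_0$ to $\hat x$ and zero to all other RRHs. Define
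$$\mathbf e=\mathbf y_1-y_0F(x_1),\qquad B=|y_0-h_{x_1}|^2+\sum_{j\ge2}|h_{x_j}|^2.$$
By (4) and the choice of $\hat x$,
$$|y_0|\min\{1,\|\hat x-x_1\|\}\le4\|\mathbf e\|. \tag{12}$$
The squared error $\Delta$ of this estimator satisfies
$$\Delta\le CB+C\min\{|h_{x_1}|^2,|y_0|^2\}\,\mathbb I(\hat x\ne x_1). \tag{13}$$

Put $\bar r_j=\min\{r_j,1\}$, $d_{12}=\min\{1,\|x_1-x_2\|\}$, and
$$Q=1+\sum_x\min\{1,r_x^{-\alpha}\},\qquad V=\sum_{r_x>1}r_x^{2/D-\alpha}+\sigma_w^2N^{1/D}.$$
Given $u$, both sums have independent terms in $[0,1]$. By (2), all moments of $Q$ and $V/G$ are bounded. Also, $V$ has mean at most $CG$ given the RRHs within distance one of $u$. Let $\mathbb E'$ denote expectation given all positions. From (4),
$$\mathbb E'B\le2Q\bar r_2^{-\alpha},\qquad\mathbb E'\|\mathbf e\|^2\le C\big(\bar r_2^{-\alpha}d_{12}^2+Q\bar r_3^{2-\alpha}+V\big)\le C\big(Q\bar r_2^{2-\alpha}+V\big). \tag{14}$$

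If $r_1\ge\bar r_2/2$, then $\mathbb E'|h_{x_1}|^2\le C\bar r_2^{-\alpha}$. Otherwise, $\hat x\ne x_1$ forces $|y_0|\le8\|\mathbf e\|/\bar r_2$ by (12). In either case,
$$\mathbb E'\Delta\le CQ\bar r_2^{-\alpha}+CZ,\qquad Z\triangleq\mathbb I(r_1\le1)\min\{r_1^{-\alpha},V\bar r_2^{-2}\}. \tag{15}$$
To bound $\mathbb EZ$, apply Campbell's formula to the nearest RRH, using $\int_{\mathbb R^2}\min\{\|x\|^{-\alpha},b\}dx=Cb^{1-\delta}$. This gives
$$\mathbb EZ\le C\,\mathbb E\big[(V\bar r_1^{-2})^{1-\delta}\big]\le CG^{1-\delta}, \tag{16}$$
where the middle expression refers to the other $N-1$ RRHs. By (2) and Hölder's inequality, $Q\bar r_2^{-\alpha}$ has bounded moments of every order below $2\delta$. For $\alpha<4$ this includes the mean, which proves the upper bound.

*3) Upper bound for $4\le\alpha<6$:* Two RRHs that are both very close to the UE must now be resolved. Let $\phi(t)$ be the infimum of $\mathbb P(\|\tilde{\mathbf h}-\mathbf h\|^2>t)$ over estimators $\tilde{\mathbf h}$, for the design (5). If $\mathbf h'$ is a conditionally independent draw from the posterior, then $\mathbb P(\|\mathbf h-\mathbf h'\|^2>4t)\le2\phi(t)$. The conditional mean therefore has MSE $\frac12\mathbb E\|\mathbf h-\mathbf h'\|^2\le4\int_0^\infty\phi$.

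Since $1-2\delta<(1-\delta)^2$, there is $\beta$ with $\beta(1-\delta)>1$ and $\beta(1-2\delta)<1-\delta$. Fix a small $\eta>0$, and then $t_0=C_2G^\beta$ with $C_2$ large. By (15) and (16),
$$\int_0^{t_0}\phi\le\mathbb E\min\{t_0,\mathbb E'\Delta\}\le CG^{1-\delta}+Ct_0^{1-2\delta+\eta}\le CG^{1-\delta}.$$
For $t\ge t_0$, put $\rho=t^{\eta-1/\alpha}$ and $\rho_0=t^{\eta-(1-\delta)/\alpha}$, and note that $G\le\rho^{2-\alpha}$. It will be shown that
$$\phi(t)\le Ct^{O(\eta)}\left(\rho^6+\frac{\rho_0^{6-\alpha}+G\rho_0^2}{t}\right). \tag{17}$$
As $\alpha<6$, the integral of (17) over $t\ge t_0$ is at most $C+CG^{1-\beta\delta(1-\delta)+O(\eta)}\le CG^{1-\delta}$. So (17) suffices.

Consider the following estimator. If $|y_0|^2<t^{1-\delta}$, output zero. Otherwise, let $\hat x'$ be the nearest other RRH to $\hat x$, put $\mathbf f=F(\hat x')-F(\hat x)$, and output the two entries
$$\tilde h_{\hat x'}=\frac{\mathbf f^H(\mathbf y_1-y_0F(\hat x))}{\|\mathbf f\|^2},\qquad\tilde h_{\hat x}=y_0-\tilde h_{\hat x'}.$$

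Write $A\prec A'$ if $A\le Ct^\eta A'$ outside an event of probability $O(t^{-2})$. Such events are negligible in (17), as is the event $r_3\le\rho$, and they are discarded. By Gaussian tail bounds and the moments of $Q$ and $V/G$,
$$|y_0|^2\prec\bar r_1^{-\alpha},\qquad B\prec\bar r_2^{-\alpha},\qquad\|\mathbf e\|^2\prec\bar r_2^{-\alpha}d_{12}^2+\bar r_3^{2-\alpha}+G.$$
Given the positions, $|y_0|^2\le b$ has probability at most $br_2^\alpha$. There are three cases.

*(a) $|y_0|^2<t^{1-\delta}$.* An error above $t$ means $t<\|\mathbf h\|^2\le2|y_0|^2+2B$, which forces $r_2\le\rho$. This case contributes at most $C\rho^4t^{1-\delta}\rho^\alpha=Ct^{O(\eta)}\rho^6$.

*(b) $|y_0|^2\ge t^{1-\delta}$ and $r_2\le\rho$.* The selected pair is $\{x_1,x_2\}$ unless $r_2\ge\bar r_3/4$ or $\|\hat x-x_1\|\ge\bar r_3/2$. By (12), the latter requires $|y_0|^2\prec r_2^{2-\alpha}/\bar r_3^2$. The joint density of $(r_2,r_3)$ is at most $Cr_2^3r_3$, so these exceptions have probability at most
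$$Ct^\eta\,\mathbb E\big[(r_2/\bar r_3)^2\,\mathbb I(r_2\le\rho)\big]\le Ct^\eta\rho^6\log(1/\rho).$$
For the pair $\{x_1,x_2\}$, only the other RRHs and the noise cause error. As in (14), the squared error is $\prec\bar r_3^{-\alpha}+(\bar r_3^{2-\alpha}+G)/d_{12}^2$.

*(c) $|y_0|^2\ge t^{1-\delta}$ and $r_2>\rho$.* Here $r_1\le\rho_0$ and $\|\mathbf e\|^2/|y_0|^2\le Ct^{-\eta}$. By (12), $\hat x$ lies within distance one of $u$. Let $d$ be the smallest distance, capped at one, between two RRHs within distance two of $u$. The output differs from the single-RRH estimate by at most $C\|\mathbf e\|/d$. By (12) and (13), its squared error is at most $C(B+\|\mathbf e\|^2/d^2)$. This is
$$\prec\bar r_2^{-\alpha}+(\bar r_j^{2-\alpha}+G)/d^2,$$
with $j=3$ if $d=d_{12}$, and $j=2$ otherwise.

In (b) and (c), the first term of the error bound contributes at most $Ct^\eta\rho^{-\alpha}=o(t)$. An error above $t$ thus requires $r_1\le\rho_0$, together with a pair of RRHs within distance two of $u$ whose squared separation is $\prec(\bar r_j^{2-\alpha}+G)/t$. Here $r_j>\rho$, with $j=3$ for the pair $\{x_1,x_2\}$ and $j=2$ for any other pair.

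Restrict to $\bar r_j\in(\varrho/2,\varrho]$, for one of $O(\log t)$ dyadic values $\varrho\le1$. The event then places one RRH within $\min\{\varrho,\rho_0\}$ of $u$, another within $\varrho$ of $u$ (omitted if $\varrho=1$), and a further one next to its partner in the pair. By a union bound over the RRHs involved, its probability is at most
$$Ct^\eta\min\{\varrho,\rho_0\}^2\varrho^2\,\frac{\varrho^{2-\alpha}+G}t\le Ct^\eta\,\frac{\rho_0^{6-\alpha}+G\rho_0^2}t,$$
where $4\le\alpha<6$ was used. Summing over $\varrho$ proves (17).

## Appendix C: Proof of Proposition 6

In this appendix, $u$ is fixed and constants depend only on $\alpha$. Without noise, a common scaling of all sequences enforces the power constraint at no cost. Let $m$ be the number of Gaussian symbols. If $N\le m$, they determine $\mathbf h$ exactly, so assume $N>m$. Put $a=\alpha/2$, $j_0=\lceil\sqrt m\rceil$ and $\eta=1/\log m$.

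The variable $\pi r_j^2/N$ stochastically dominates a $\mathrm{Beta}(j,N+1-j)$ variable. Hence, for fixed $p>0$ and uniformly in $j_0\le j\le N$,
$$\mathbb E\,r_j^{-2p}\le(1+o(1))(\pi/j)^p. \tag{18}$$

*1) The prefix:* Fix $0<\gamma<\min\{1,a-1\}$. By Assouad's theorem [9], there is a map $\Psi$ from $\mathbb R^2$ to a Euclidean space, of finite dimension depending only on $\gamma$, such that
$$c\|x-x'\|^\gamma\le\|\Psi(x)-\Psi(x')\|\le\|x-x'\|^\gamma.$$
Let $k\ge a/\gamma$ be an integer chosen below. The prefix of RRH $x$ is $(1,\Psi(x))\otimes\mathbf q_x$, with independent $\mathbf q_x\sim\mathcal{CN}(0,\mathbf I_{2k+1})$. The UE obtains $\mathbf y_0=\sum_xh_x\mathbf q_x$ and $\mathbf Y_1=\sum_xh_x\Psi(x)\mathbf q_x^T$. It picks $\hat u\in\mathcal A$ minimizing $\|\mathbf Y_1-\Psi(\hat u)\mathbf y_0^T\|$, so that
$$c\|\hat u-u\|^\gamma\|\mathbf y_0\|\le2\|\mathbf Y_1-\Psi(u)\mathbf y_0^T\|.$$

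Let $S=\|\mathbf h\|^2$ and $U=\sum_x|h_x|^2r_x^{2\gamma}$. Given $\Phi$ and $\mathbf h$, one has $\mathbf y_0\sim\mathcal{CN}(0,S\mathbf I_{2k+1})$, and the matrix on the right is Gaussian with mean energy at most $CU$. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[\|\hat u-u\|^{2\gamma k}\mid\Phi,\mathbf h\big]\le C(U/S)^k.$$
By Hölder's inequality,
$$U^kS^{1-k}\le C\sum_{r_x\le1}|c_x|^2r_x^{2\gamma k-\alpha}+CS^{1-k}\Big(\sum_{r_x>1}|c_x|^2r_x^{2\gamma-\alpha}\Big)^k.$$
Both sums have bounded moments of all orders. For large $N$, so does $1/S$ up to any fixed order, since $S\ge r_i^{-\alpha}\sum_{j\le i}|c_{x_j}|^2$ for every fixed $i$. Thus $U^kS^{1-k}$ has a bounded second moment.

Define $\mathcal F=\{\|\hat u-u\|>\eta^2r_{j_0}\}$. The Markov and Cauchy–Schwarz inequalities and (18) yield
$$\mathbb E[S\,\mathbb I(\mathcal F)]\le C\eta^{-4\gamma k}j_0^{-\gamma k}\le Cm^{-\gamma k/4}. \tag{19}$$

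*2) The estimator:* Let $\hat r$ be the distance from $\hat u$ to its $j_0$-th nearest RRH. Draw $v$ uniformly from the disk of radius $\eta\hat r$ around $\hat u$, and number the RRHs by their distance from $v$. If $N<2m$, append fictitious RRHs with zero channels and Gaussian sequences to reach $2m$. From now on, $\mathbf P=(\mathbf p_j)$ denotes the Gaussian block in this order, and $\mathbf y=\mathbf P\mathbf h$. The estimate is
$$\hat{\mathbf h}=\arg\min\Big\{\sum_{j>j_0}j^a|z_j|^2:\ \mathbf P\mathbf z=\mathbf y\Big\}.$$
It is linear in $\mathbf h$, and $\mathbf P$ is independent of $(\Phi,\mathbf h,v)$. Invariance under sign changes of the columns removes all cross terms, so
$$\mathbb E_{\mathbf P}\|\hat{\mathbf h}-\mathbf h\|^2=\sum_j\omega_j|h_j|^2$$
for deterministic weights $\omega_j$, which vanish for $j\le j_0$. With $\kappa\triangleq\int_0^\infty(1+x^a)^{-1}dx=\Gamma(1+\delta)\Gamma(1-\delta)$, the weights satisfy
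$$\max_j\omega_j\le m^{C_3},\qquad\sum_j\omega_jj^{-a}\le(1+o(1))\kappa^am^{1-a}, \tag{20}$$
where $C_3$ does not depend on $k$.

For the first bound, let $\mathbf P_{[i]}^+$ be the pseudoinverse of the first $i$ columns. Comparison with a solution supported on the first $2m$ columns shows that the minimum value is $\Lambda\le(2m)^a\|\mathbf P_{[2m]}^+\mathbf y\|^2$. The entries of $\hat{\mathbf h}$ beyond $j_0$ have energy at most $\Lambda$. The first $j_0$ entries have norm at most
$$\|\mathbf P_{[j_0]}^+\|\Big(\|\mathbf y\|+\big(\Lambda\textstyle\sum_ii^{-a}\|\mathbf p_i\|^2\big)^{1/2}\Big).$$
For $\mathbf y=\mathbf p_j$, every fixed moment of each factor is polynomially bounded in $m$, uniformly in $N$ and $j$. Hölder's inequality gives the claim.

For the second bound, consider the linear MMSE estimator for prior variances $g_j=j^{-a}$ when $j>j_0$ and $g_j=g$ otherwise. It converges to the estimator above as $g\to\infty$. By Fatou's lemma, it suffices to bound its error uniformly in $g$. That error is
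$$\sum_j\mathbb E\,\frac1{g_j^{-1}+\xi_j},\qquad\xi_j=\mathbf p_j^H\Big(\sum_{i\ne j}g_i\mathbf p_i\mathbf p_i^H\Big)^{-1}\mathbf p_j.$$
Each $\xi_j$ stochastically dominates $\xi=\mathbf p^H(\sum_ig_i\mathbf p_i\mathbf p_i^H)^{-1}\mathbf p$, where $\mathbf p\sim\mathcal{CN}(0,\mathbf I_m)$ is independent of $\mathbf P$. The error is therefore at most $j_0\mathbb E\xi^{-1}+\kappa\mathbb E\xi^{\delta-1}$.

The noiseless case of the formula of Gao, Smith and Clark [12] states that $\mathbb P(\xi\le z)$ equals the probability of at least $m$ successes in independent trials with success probabilities $zg_i/(1+zg_i)$. For $i>j_0$, these probabilities sum to at most $\kappa z^\delta$. With $m'=m-j_0$, Chernoff's bound gives
$$\mathbb P(\kappa\xi^\delta\le\theta m')\le(\theta e^{1-\theta})^{m'},\qquad0<\theta<1.$$
Hence $\mathbb E\xi^{-p}\le(1+o(1))(m/\kappa)^{-ap}$ for fixed $p>0$, and (20) follows.

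*3) The error:* By (19) and (20), the event $\mathcal F$ contributes $o(m^{1-a})$ once $k>4(C_3+a)/\gamma$. This fixes the prefix length in terms of $\alpha$.

Outside $\mathcal F$, one has $|\hat r-r_{j_0}|\le\eta^2r_{j_0}$. The conditional law of $v$ is then at most $1+O(\eta)$ times the uniform law on the disk of radius $\eta(1+2\eta)r_{j_0}$ around $u$. The latter law does not depend on the fading, which can therefore be averaged out.

For $v$ in that disk and $j>j_0$, the $j$-th nearest RRH to $v$ is at distance at least $(1-4\eta)r_j$ from $u$. By (18) and (20), the complement of $\mathcal F$ contributes at most
$$(1+O(\eta))\sum_{j_0<j\le N}\omega_j\,\mathbb E\,r_j^{-\alpha}\le(1+o(1))(\pi\kappa)^am^{1-a}.$$
Since $m\sim N_p$ and $\kappa=\frac\alpha{\alpha-2}\Gamma(1+\delta)\Gamma(2-\delta)$, this proves (11).
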